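\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{fouriercondition}{Condition \textup{(F)}}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rej}{\operatorname{Rej}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

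\begin{document}

\title[A Dini criterion for testing hyperuniformity]
{A Dini Criterion for Testing Hyperuniformity from One Ergodic Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which low-frequency bounds make hyperuniformity testable from one
realization of an ergodic point process. Let $A_r$ be the normalized Bartlett
mass of the ball $B_r$. The null hypothesis is $A_r\leq\omega(r)$, where
$\omega$ is monotone, tends to zero at the origin and is bounded below by a
power of $r$. A test that is consistent against all ergodic non-hyperuniform
processes exists if and only if $\int_0^1\omega(r)\,dr/r<\infty$. In that case
an explicit multiscale rule has level $\gamma$ simultaneously over all window
sizes, and almost surely its decision is eventually correct. It needs no
central limit theorem, mixing condition or spectral density. In Bj\"orklund's
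model $A_r=s+cr^\alpha+O(r^\beta)$, this replaces three iterated limits by one
almost sure limit and leaves ergodicity as the only dependence assumption. We
also prove that no such test exists when the remainder constant of that model
is unknown.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Throughout, $\eta$ is a stationary point process on $\bR^d$ with intensity
$\rho>0$ and $\E\,\eta(B_1)^2<\infty$. Here $B_R$ is the open ball of radius
$R$ about the origin, $\lambda_d$ is Lebesgue measure, and
$\kappa_d:=\lambda_d(B_1)$. Following \cite{TS03}, one calls $\eta$
hyperuniform when $\Var\eta(B_R)=o(R^d)$. We study what must be known in
advance if this property is to be decided from the pattern $\eta\cap B_R$.

Put
\[
    \eta(f):=\sum_{x\in\eta}f(x),\qquad
    \chi_\xi(x):=e^{2\pi i\langle x,\xi\rangle},\qquad
    \hat f(\xi):=\int f\,\overline{\chi_\xi}\,d\lambda_d .
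\]
The Bartlett measure $\sigma$ is characterized by
$\Var\eta(f)=\int|\hat f|^2\,d\sigma$ for Schwartz $f$. When
$d\sigma=\rho S\,d\lambda_d$, the function $S$ is the structure factor.
Whether or not it exists, we set
\[
    A_r:=\frac{\sigma(B_r)}{\rho\,\lambda_d(B_r)}.
\]
By \cite[Proposition~3.3]{BH24}, $\eta$ is hyperuniform exactly when
$A_r\to0$ as $r\downarrow0$.

Bj\"orklund \cite[Theorem~A]{Bjo26a} tests $s=0$ against $s>0$ in the model
\begin{equation}
\label{eq:model}
    |A_r-s-cr^\alpha|\leq Lr^\beta,\qquad 0<r\leq r_0,
\end{equation}
with known $0<\alpha<\beta$ and $L,r_0>0$, and unknown $s\geq0$ and
$c\in\bR$. Besides ergodicity, he assumes that $S$ exists, that
$S\in L^2(B_{r_0})$, and that the following holds for a window
$h\in C_c^\infty(B_1;\bC)$ with $\|h\|_2=1$.

\begin{fouriercondition}
Let $Z_R(u)$ be the variable $R^{-d/2}\eta(h(\cdot/R)\chi_u)$ minus its mean.
For each $n$ and almost every $(u_1,\ldots,u_n)$, the vector
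$(Z_R(u_i))_{i\leq n}$ converges in law, as $R\to\infty$, to a vector of
independent circular complex Gaussians with variances $\rho S(u_i)$.
\end{fouriercondition}

His rule samples the periodogram at $m$ random frequencies in each of two
balls with radii of order $r$. It has asymptotic level at most $\gamma$ and is
consistent when the limits $R\to\infty$, $m\to\infty$ and $r\downarrow0$ are
taken in this order. Joint limits, calibration at finite $R$ and unknown
low-frequency parameters are left open in \cite{Bjo26a}.

We replace \eqref{eq:model} by a one-sided bound, imposed only under the null.
An \emph{envelope} is a nondecreasing function $\omega:(0,1]\to(0,\infty)$
with $\omega(0+)=0$. It is \emph{Dini} if
\[
    \int_0^1\frac{\omega(r)}{r}\,dr<\infty,
    \qquad\text{equivalently}\qquad
    \sum_{j\geq0}\omega(2^{-j})<\infty .
\]
Each envelope defines two classes of hyperuniform processes,
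\begin{align*}
    \cH(\omega)&:=\{\eta:A_r\leq\omega(r)\text{ for }0<r\leq1\},\\
    \cH^+(\omega)&:=\{\eta:A_r\leq(1+A_1)\,\omega(r)\text{ for }0<r\leq1\}.
\end{align*}
The larger class accommodates the unknown coefficient $c$ in \eqref{eq:model}.

\medskip\noindent\textbf{Informal result.}\
In the model \eqref{eq:model}, ergodicity suffices for a test that is almost
surely correct for all large $R$. More generally, $\cH(\omega)$ can be tested
against all ergodic non-hyperuniform processes precisely when $\omega$ is
Dini. Assuming \textup{(F)} does not move this boundary.

\subsection{The multiscale rule and main result}
\label{subsec:rule}

Fix a radial $\varphi\in C_c^\infty(B_{1/6})$ with $\varphi\geq0$ and
$\int\varphi\,d\lambda_d=1$. Let $g:=-\Delta\varphi/(4\pi^2)$, so that
$\hat g(\xi)=\|\xi\|^2\hat\varphi(\xi)$. For $f\in\{\varphi,g\}$ and $j\geq0$,
write $f_j(x):=2^{-jd/2}f(2^{-j}x)$. With $B_t:=\emptyset$ for $t\leq0$,
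define
\begin{align*}
    \widehat v_{j,R}&:=\frac1{\lambda_d(B_R)}
       \int_{B_{R-2^j}}\eta\bigl(g_j(\cdot-x)\bigr)^2\,dx,\\
    Q_R&:=\frac1{\lambda_d(B_R)}
       \int_{B_{R-1}}\eta\bigl(\varphi(\cdot-x)\bigr)^2\,dx,
\end{align*}
and put $\widehat\rho_R:=2^{-jd/2}\eta(\varphi_j)$ for $2^j\leq R<2^{j+1}$.
All three are functions of $\eta\cap B_R$.

The envelope enters through a deterministic sequence. Let
$\Psi:=|\hat g|^2+|\hat\varphi|^2$ and
\[
    c_0:=\kappa_d\sup\Psi,\qquad
    c_i:=\kappa_d2^{id}\sup_{\|\xi\|\geq2^{i-1}}\Psi(\xi)\quad(i\geq1).
\]
These constants decay faster than any geometric sequence. Set
\[
    \Omega_j:=\sum_{i\geq0}c_i\,\omega_{j-i},\qquad
    \omega_k:=
    \begin{cases}
      \omega(2^{-k}),&k\geq0,\\
      8^d\bigl(\kappa_d^{-1}+\omega(1)\bigr),&k<0.
    \end{cases}
\]
Then $\Omega_j\downarrow0$ by dominated convergence. If $\omega$ is Dini,
then
$\sum_{j\geq0}\Omega_j\leq\sum_ic_i(i\omega_{-1}+\sum_{k\geq0}\omega_k)$
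is finite. Choose the weights
\begin{equation}
\label{eq:weights}
    w_j:=
    \begin{cases}
      \bigl(\sum_{k\geq0}\Omega_k\bigr)^{-1},&\text{if $\omega$ is Dini},\\[2pt]
      \sum_{k\in\mathcal J,\,k\leq j}(3/4)^{j-k},&\text{otherwise},
    \end{cases}
\end{equation}
where $\mathcal J$ is any infinite set of nonnegative integers with
$\sum_{k\in\mathcal J}\Omega_k\leq1/4$.

For $\gamma\in(0,1)$, let $j_\gamma$ be the least $j\geq0$ with
$2^{jd}\geq16\Omega_0/\gamma$. The statistic and its threshold are
\[
    T_R:=\sum_{j\geq0}w_j\widehat v_{j,R},\qquad
    \tau_R:=\frac{8\cdot3^d}{\gamma}(1+\widehat\rho_R)^2
            +\Bigl(2+\frac4{\kappa_d}\Bigr)Q_R .
\]
Only the scales $2^j<R$ contribute to $T_R$. We reject on the event
\begin{equation}
\label{eq:reject}
    \Rej_R:=\{R\geq2^{j_\gamma}\text{ and }T_R>\tau_R\}.
\end{equation}

\begin{maintheorem}[Multiscale test]
\label{thm:main}
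Let $\omega$ be an envelope and let $\gamma\in(0,1)$.
\begin{enumerate}
\item For every $\eta\in\cH(\omega)$, ergodic or not,
\[
    \Pp(\Rej_R\text{ occurs for some }R>0)\leq\gamma .
\]
\item If $\eta\in\cH^+(\omega)$ is ergodic, then almost surely $\Rej_R$ fails
for all large $R$.
\item If $\eta$ is ergodic and $\liminf_{r\downarrow0}A_r>0$, then almost
surely $\Rej_R$ occurs for all large $R$. When $\omega$ is Dini, the same
holds for every ergodic $\eta$ that is not hyperuniform.
\end{enumerate}
\end{maintheorem}

Passing to the dilate $t\eta:=\{tx:x\in\eta\}$ replaces $A_r$ by $A_{tr}$. We
may therefore choose the unit of length so that $r_0=1$ in \eqref{eq:model}.

\begin{corollary}[The power-law model]
\label{cor:model}
Let $\eta$ be ergodic and satisfy \eqref{eq:model} with $r_0=1$. Use the
envelope $\omega(r)=L_1r^\alpha$, where $L_1\geq\max\{1,2L\}$. Then
\[
    \ind_{\Rej_R}\longrightarrow\ind\{s>0\}
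    \qquad\text{almost surely as }R\to\infty .
\]
If $s=0$ and $c\leq L_1-L$, the probability of ever rejecting is at most
$\gamma$.
\end{corollary}

Compared with \cite[Theorem~A]{Bjo26a}, this drops condition \textup{(F)},
absolute continuity and square integrability of $S$. Only $R$ tends to
infinity, and both error probabilities tend to zero.

\subsection{Sharpness}
\label{subsec:sharpness}

A \emph{test} is a family $(\phi_R)_{R>0}$ of measurable $[0,1]$-valued
functions of $\eta\cap B_R$. We read $\phi_R$ as the conditional probability
of rejection, so random frequencies and other auxiliary randomness are
allowed. The test \emph{separates} a class $\cC_0$ from a class $\cC_1$ if
\[
    \sup_{\eta\in\cC_0}\limsup_{R\to\infty}\E\phi_R(\eta)
    <\inf_{\eta\in\cC_1}\liminf_{R\to\infty}\E\phi_R(\eta).
\]
Every consistent test with pointwise asymptotic level $\gamma<1$ has this
property.

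Call $\eta$ \emph{regular} if it is simple and ergodic, $\eta(B_1)$ is a
bounded random variable, $S$ exists and is bounded, and \textup{(F)} holds for
every window $h$. A regular process meets all hypotheses of
\cite[Theorem~A]{Bjo26a} other than \eqref{eq:model}.

\begin{maintheorem}[Dini criterion]
\label{thm:dini}
Let $\omega$ be an envelope with $\inf_{0<r\leq1}r^{-N}\omega(r)>0$ for some
$N\geq1$, and let $\gamma\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item The envelope $\omega$ is Dini.
\item There is a rule whose probability of ever rejecting is at most $\gamma$
on $\cH(\omega)$, and which almost surely rejects for all large $R$ under
every ergodic non-hyperuniform process.
\item Some test separates the regular members of $\cH(\omega)$ from the
regular non-hyperuniform processes.
\end{enumerate}
\end{maintheorem}

\begin{maintheorem}[No adaptation to the remainder]
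\label{thm:adaptation}
For every $N\geq1$ there is $s_*>0$ such that no test separates the regular
processes with $A_r=O(r^N)$ from the regular processes with
$A_r=s_*+O(r^N)$.
\end{maintheorem}

Take $N>\beta$. The processes in Theorem~\ref{thm:adaptation} then satisfy
\eqref{eq:model} with $c=0$, either for a prescribed $r_0$ and some $L$, or
for a prescribed $L$ and some $r_0$. Neither constant can therefore be left
unknown in a test indexed by $R$ alone. In particular, the unrestricted
hypothesis of hyperuniformity has no consistent test of asymptotic level
$\gamma<1$.

\medskip\noindent\textbf{Scope.}\
Our results concern the rule \eqref{eq:reject}, not the two-radius rule of
\cite{Bjo26a}. Its constants are explicit but conservative, and we give no
rate for the power. Within \eqref{eq:model}, the finite-$R$ guarantee uses an
upper bound on $c$, while almost sure consistency does not. The polynomial
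lower bound on $\omega$ is used only to prove that the Dini condition is
necessary. The counterexamples are built on a shifted lattice, so they do not
settle necessity among mixing processes.

\subsection{Relation to existing work}
\label{subsec:related}

The nearest result is \cite[Theorem~A]{Bjo26a}, from which we take the
formulation in terms of $A_r$. Condition \textup{(F)} is proved in
\cite{Bjo26b} for essentially free actions with completely positive entropy.
Klatt, Last and Henze \cite{KLH26} give a single-sample likelihood-ratio test.
Our results differ from these two tests as follows.
\begin{enumerate}
\item \emph{Dependence.} Both rely on a Fourier central limit theorem. We use
stationarity for the level and ergodicity for consistency.
\item \emph{Alternatives.} Both assume an expansion at the origin under the
alternative. With a Dini envelope, $A_r$ may diverge or oscillate. By
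\cite[Theorem~A]{Bjo26c}, the normalized number variance of a Baire-generic
ergodic process oscillates between $0$ and $\infty$.
\item \emph{Necessity.} The nonidentifiability statement
\cite[Proposition~3.1]{Bjo26a} concerns procedures that discard the frequency
labels, and its functions need not be structure factors.
Theorems~\ref{thm:dini} and~\ref{thm:adaptation} concern all tests and actual
point processes.
\end{enumerate}
The test of \cite{HGBL23} uses independent realizations. Squared linear
statistics at several scales are used in \cite{MBL26} to estimate the
hyperuniformity exponent. A summable form of hyperuniformity appears in
\cite{HL24}, where it characterizes finite Coulomb energy in the plane.

For finite alphabets, Ryabko \cite{Rya12} relates testability to the ergodic
components of limits of null laws. That principle guides our proof of
Theorem~\ref{thm:dini}, although his theorem is not used. Defeating a procedure
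along a sequence of sample sizes is a classical method; see \cite{OW90}, and
\cite{Mul08} for an impossibility theorem on low-frequency behaviour of time
series. Our examples are decorated lattices in the sense of Flimmel and Lotz
\cite{FL26}. They use moment matching within cells \cite{GJT08,LK26} and the
cloaking of Bragg peaks \cite{KKT20}.

\section{Multiscale variances}
\label{sec:variances}

This section compares $T_R$ with the averages $A_r$. Put
\[
    v_j:=\E\,\eta(g_j)^2=2^{jd}\int|\hat g(2^j\xi)|^2\,d\sigma(\xi),
    \qquad Q:=\E\,\eta(\varphi)^2 .
\]
No centering is needed in $v_j$, because $g$ has integral zero.

The null hypothesis constrains $\sigma$ only on $B_1$. A positivity argument
going back to Wiener controls the remaining frequencies.

\begin{lemma}[Growth of the Bartlett measure]
\label{lem:growth}
For $t\geq1$, one has $\sigma(B_t)\leq(8t)^d(\rho^2+\sigma(B_1))$.
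\end{lemma}

\begin{proof}
Let $\sigma^+:=\sigma+\rho^2\delta_0$, so that
$\E|\eta(f)|^2=\int|\hat f|^2\,d\sigma^+$. Take a nonnegative
$b\in C_c^\infty(B_{1/2})$ with $\|b\|_2=1$, and put $f:=|\hat b|^2$. Then
$\hat f$ is the autocorrelation of $b$. Hence $0\leq\hat f\leq\ind_{B_1}$ and
$\int\hat f\,d\lambda_d=\|b\|_1^2$. Since $|\eta(f\chi_u)|\leq\eta(f)$,
\[
    \int|\hat f(\xi-u)|^2\,d\sigma^+(\xi)\leq\sigma^+(B_1),\qquad u\in\bR^d .
\]
Integration over $u\in B_{t+1}$ gives
$\|\hat f\|_2^2\,\sigma^+(B_t)\leq\kappa_d(2t)^d\sigma^+(B_1)$. By
Cauchy--Schwarz, $\|\hat f\|_2^2\geq\|b\|_1^4/\kappa_d$. This lower bound
tends to $4^{-d}\kappa_d$ as $b$ approaches the normalized indicator of
$B_{1/2}$.
\end{proof}

\begin{lemma}[Upper bound]
\label{lem:upper}
If $A_r\leq K\omega(r)$ for $0<r\leq1$, then $v_j$ and $\Var\eta(\varphi_j)$
are at most $(K\rho+\rho^2)\Omega_j$ for every $j\geq0$.
\end{lemma}

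\begin{proof}
We have $\rho A_{2^{-k}}\leq(K\rho+\rho^2)\omega_k$ for all $k\in\bZ$. For
$k\geq0$ this follows from the hypothesis. For $k<0$, Lemma~\ref{lem:growth}
gives $\rho A_{2^{-k}}\leq8^d(\rho^2/\kappa_d+\rho A_1)$, and
$A_1\leq K\omega(1)$. Now split $\bR^d$ into $B_{2^{-j}}$ and the shells
$B_{2^{i-j}}\setminus B_{2^{i-j-1}}$, $i\geq1$. This yields
\[
    v_j+\Var\eta(\varphi_j)=2^{jd}\int\Psi(2^j\xi)\,d\sigma(\xi)
    \leq\sum_{i\geq0}c_i\,\rho A_{2^{i-j}}\leq(K\rho+\rho^2)\Omega_j .
    \qedhere
\]
\end{proof}

\begin{lemma}[Lower bound]
\label{lem:lower}
One has $Q\geq\rho^2+\sigma(B_1)/4$. If $\eta$ is ergodic and
$w_{j+1}\geq\frac34w_j\geq0$ for all $j$, then
\[
    \rho\kappa_d\sum_{j\geq0}w_jA_{2^{-j}}\leq192\sum_{j\geq0}w_jv_j .
\]
\end{lemma}

\begin{proof}
As $\varphi$ is even and supported in $B_{1/6}$, we have
$\hat\varphi\geq\cos(\pi/3)=1/2$ on $B_1$. This proves the first claim. It
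also gives $\hat g\geq1/8$ on $B_1\setminus B_{1/2}$, so
\[
    \sigma(B_{2^{-k}}\setminus B_{2^{-k-1}})\leq64\cdot2^{-kd}v_k .
\]
For $f:=\varphi*\ind_{B_R}/\lambda_d(B_R)$ we have $\hat f(0)=1$, and hence
$\sigma(\{0\})\leq\Var\eta(f)$. This variance tends to zero as $R\to\infty$ by
the mean ergodic theorem. Thus $\sigma(\{0\})=0$, and summing over shells
gives
\[
    \rho\kappa_dA_{2^{-j}}=2^{jd}\sigma(B_{2^{-j}})
    \leq64\sum_{k\geq j}2^{-(k-j)}v_k .
\]
Multiply by $w_j$ and sum, using $w_j\leq(4/3)^{k-j}w_k$ and
$\sum_{i\geq0}(2/3)^i=3$.
\end{proof}

We use Wiener's ergodic theorems \cite{Wie39} in the following form. Let
$\Phi$ be a nonnegative measurable function of the pattern with
$\E\Phi(\eta)<\infty$, and let $\overline\Phi_R$ be the average of
$\Phi(\eta-x)$ over $x\in B_R$. Then
\[
    \Pp\Bigl(\sup_{R>0}\overline\Phi_R>t\Bigr)\leq\frac{3^d\,\E\Phi(\eta)}t,
    \qquad t>0,
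\]
where $3^d$ is the constant of the Vitali covering lemma. If $\eta$ is
ergodic, then $\overline\Phi_R\to\E\Phi(\eta)$ almost surely.

\begin{proposition}[Maximal bound and ergodic limit]
\label{prop:ergodic}
Let $w_j\geq0$ and $V:=\sum_jw_jv_j\in[0,\infty]$. Then
$\Pp(\sup_RT_R>t)\leq3^dV/t$ for $t>0$. If $\eta$ is ergodic, then almost
surely
\[
    \widehat v_{j,R}\to v_j,\qquad T_R\to V,\qquad Q_R\to Q,\qquad
    \frac{\eta(B_R)}{\lambda_d(B_R)}\to\rho,\qquad
    \limsup_{R\to\infty}\tau_R<\infty .
\]
\end{proposition}

\begin{proof}
The function $\Phi(\eta):=\sum_jw_j\eta(g_j)^2$ has mean $V$, and
$T_R\leq\overline\Phi_R$. This gives the maximal bound and, in the ergodic
case, $\limsup T_R\leq V$. Both statements are trivial if $V=\infty$.

The limits of $\widehat v_{j,R}$ and $Q_R$ follow from the pointwise theorem,
since $\lambda_d(B_{R-2^j})/\lambda_d(B_R)\to1$. Keeping finitely many terms
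of $T_R$ then shows that $\liminf T_R\geq V$. The count $\eta(B_R)$ lies
between the integrals of $\eta(\varphi(\cdot-x))$ over $B_{R-1}$ and over
$B_{R+1}$, which gives its limit. Finally,
$0\leq\widehat\rho_R\leq\|\varphi\|_\infty(2/R)^d\eta(B_R)$, so $\tau_R$ stays
bounded.
\end{proof}

\section{Inference under an envelope}
\label{sec:inference}

\subsection{Level and consistency}

Call weights $(w_j)_{j\geq0}$ \emph{admissible} if
$w_{j+1}\geq\frac34w_j\geq0$ for all $j$ and $\sum_jw_j\Omega_j\leq1$.

\begin{theorem}[General weights]
\label{thm:weights}
For any admissible weights, the rule \eqref{eq:reject} satisfies parts
\textup{(1)} and \textup{(2)} of Theorem~\ref{thm:main}. If $\eta$ is ergodic
and $\sum_jw_jA_{2^{-j}}=\infty$, it almost surely rejects for all large $R$.
\end{theorem}

\begin{proof}
Let $\eta\in\cH(\omega)$. Lemma~\ref{lem:upper} with $K=1$ gives
$V\leq(1+\rho)^2$. It also shows that $\widehat\rho_{2^j}$, whose mean is
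$\rho$, has variance at most $2^{-jd}\Omega_0(1+\rho)^2$. By Chebyshev's
inequality,
\[
    \Pp\Bigl(1+\widehat\rho_{2^j}<\frac{1+\rho}2
             \text{ for some }j\geq j_\gamma\Bigr)
    \leq4\Omega_0\sum_{j\geq j_\gamma}2^{-jd}\leq\frac\gamma2 .
\]
Outside this event, $\tau_R\geq2\cdot3^d(1+\rho)^2/\gamma$ for every
$R\geq2^{j_\gamma}$. By Proposition~\ref{prop:ergodic}, $\sup_RT_R$ exceeds
this number with probability at most $\gamma/2$. This proves (1).

Let $\eta\in\cH^+(\omega)$ be ergodic. Apply Lemma~\ref{lem:upper} with
$K=1+A_1$, followed by $\rho\leq\frac14+\rho^2$ and Lemma~\ref{lem:lower}:
\[
    V\leq\rho+\rho^2+\frac{\sigma(B_1)}{\kappa_d}
     \leq\frac14+\Bigl(2+\frac4{\kappa_d}\Bigr)Q .
\]
Almost surely $T_R\to V$ and $\liminf\tau_R\geq8+(2+4/\kappa_d)Q$, which
proves (2).

If $\eta$ is ergodic and $\sum_jw_jA_{2^{-j}}=\infty$, then $V=\infty$ by
Lemma~\ref{lem:lower}. Hence $T_R\to\infty$ almost surely, while $\tau_R$
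stays bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The weights \eqref{eq:weights} are admissible. This is immediate in the Dini
case. In the other case, monotonicity of $\Omega_j$ gives
$\sum_jw_j\Omega_j\leq4\sum_{k\in\mathcal J}\Omega_k\leq1$.

In both cases $\sum_jw_j=\infty$, so $\liminf_{r\downarrow0}A_r>0$ implies
$\sum_jw_jA_{2^{-j}}=\infty$. If $\eta$ is not hyperuniform, then
$A_{2^{-j}}\not\to0$, because $A_r\leq2^dA_{2^{-j}}$ for
$2^{-j-1}<r\leq2^{-j}$. With the constant weights of the Dini case, the series
again diverges. Theorem~\ref{thm:weights} now gives all three parts.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
If $s=0$, then \eqref{eq:model} at $r=1$ gives $c\leq A_1+L$. Therefore
\[
    A_r\leq(c+L)r^\alpha\leq(A_1+2L)r^\alpha\leq(1+A_1)\,\omega(r),
    \qquad 0<r\leq1.
\]
Thus $\eta\in\cH^+(\omega)$, and $\eta\in\cH(\omega)$ when $c+L\leq L_1$. If
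$s>0$, then $A_r\to s>0$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Examples}

\begin{example}[Perturbed lattices]
Displace the points of a uniformly shifted copy of $\bZ^d$ by independent
copies of a vector $Y$ with $\E\|Y\|^2\leq v$. The process is ergodic. Its
Bartlett measure has an atom at each $k\in\bZ^d\setminus\{0\}$ with
$\E\chi_k(Y)\neq0$ (see \cite[Section~2]{KLH26}), so it is in general not
covered by \cite{Bjo26a}. On $B_1$ the measure has density
$1-|\E\chi_\xi(Y)|^2\leq4\pi^2v\|\xi\|^2$. The process thus belongs to
$\cH(\omega)$ for $\omega(r)=4\pi^2vr^2$. Deleting points independently with
probability $\varepsilon\in(0,1)$ gives $A_r\to\varepsilon$, which the rule
detects.
\end{example}

\begin{example}[Logarithmic envelopes]
Let $\omega(r)=(\log(e/r))^{-b}$ with $b>0$. For every $b$, the class
$\cH(\omega)$ can be tested against the ergodic processes with
$\liminf_{r\downarrow0}A_r>0$. By Theorem~\ref{thm:dini}, it can be tested
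against all ergodic non-hyperuniform processes exactly when $b>1$.
\end{example}

\section{Necessity of the low-frequency assumptions}
\label{sec:necessity}

We construct regular processes in which the fluctuations at scale $2^j$ are
switched on in a fraction $\pi_j$ of space. The spectrum depends on $\pi_j$
but not on how slowly the switch varies. In a fixed window, a sufficiently
slow switch is indistinguishable from a single coin toss. The two
Borel--Cantelli lemmas then lead to Theorems~\ref{thm:dini}
and~\ref{thm:adaptation}.

Fix an integer $p\geq2$ and let $\Lambda:=[0,1)^d$. In this section, constants
$C$ depend only on $d$, $p$ and the random set $D$ chosen below.

\subsection{A family of decorated lattices}

\begin{lemma}[Random quadrature]
\label{lem:quadrature}
There are $q\geq1$ and a random $q$-point set $D\subset\Lambda$ such that the
signed measure $\widetilde D:=D-q\lambda_d|_\Lambda$ has mean zero and almost
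surely annihilates all polynomials of degree less than $p$. The function
$\Gamma(\xi):=\E|\widetilde D(\chi_\xi)|^2$ is continuous, and
$\Gamma(\xi)\leq C\min\{1,\|\xi\|^{2p}\}$.
\end{lemma}

\begin{proof}
By \cite{SZ84}, there is a finite subset $Y$ of the unit sphere in $\bR^3$ on
which every polynomial of degree less than $p$ has the same average as on the
sphere. Let $\Theta$ be uniform on the sphere, and consider the numbers
$(1+\langle y,\Theta\rangle)/2$, $y\in Y$. They are almost surely distinct,
and each is uniform on $(0,1)$ by Archimedes' theorem. For every value of
$\Theta$, the average over these numbers of a polynomial $P$ of degree less
than $p$ equals the corresponding spherical average, which is $\int_0^1P$.
Let $D$ be the Cartesian product of $d$ independent copies of this set. The
bound on $\Gamma$ follows by subtracting from $\chi_\xi$ its Taylor polynomial
of degree $p-1$, and continuity follows by dominated convergence.
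\end{proof}

Define the Thue--Morse signs $t_l$ by
$\sum_{l<2^p}t_lx^l=\prod_{k=0}^{p-1}(1-x^{2^k})$, and put
$\psi:=\sum_{l<2^p}t_l\ind_{\Lambda+le_1}$. This function takes values in
$\{-1,0,1\}$ and vanishes outside $[0,2^p)^d$. Moreover,
\begin{equation}
\label{eq:psi}
    |\hat\psi(\xi)|^2
    =|\widehat{\ind_\Lambda}(\xi)|^2
     \prod_{k=0}^{p-1}\bigl|1-e^{-2\pi i2^k\xi_1}\bigr|^2
    \leq C\min\{\|\xi\|^{2p},\|\xi\|^{-2}\}.
\end{equation}

The parameters of the construction are, for $j\geq0$, heights
$\zeta_j\in[0,2^{j/2}]$, probabilities $\pi_j\in[0,1]$ and integer ranges
$\ell_j\geq1$. Write $m_j:=\zeta_j\pi_j$ and $j(n):=\lfloor\log_2n\rfloor$.
All random inputs in the next three steps are independent.

\medskip\noindent\emph{Step 1: disjoint boxes.}
For $n\geq1$ and $z\in\bZ^d$, declare $(n,z)$ a \emph{candidate} with
probability
\[
    \mu_n:=\delta n^{-d-3/2},\qquad \delta:=\tfrac16\,2^{-(p+1)d}.
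\]
Its box is $\Lambda_{n,z}:=z+[0,2^pn)^d$. A candidate $(n,z)$ is a
\emph{slot} if its box meets the box of no other candidate $(k,y)$ with
$k\geq n$. Boxes of slots are pairwise disjoint. Given that $(n,z)$ is a
candidate, it fails to be a slot with probability at most
$\sum_{k\geq n}\mu_k(2^{p+1}k)^d<1/2$. The probability $\nu_n$ of being a slot
therefore lies in $[\mu_n/2,\mu_n]$.

\medskip\noindent\emph{Step 2: switches.}
Let the variables $V_{j,y}$, $y\in\bZ^d$, be uniform on $(0,1)$, and put
\[
    \theta_j(z):=\ind\Bigl\{\max_{\|y-z\|_\infty\leq\ell_j}V_{j,y}
                 \leq\pi_j^{1/(2\ell_j+1)^d}\Bigr\}.
\]
Then $\E\theta_j(z)=\pi_j$, and $\theta_j\equiv\pi_j$ if $\pi_j\in\{0,1\}$.
For nearest neighbours $z,z'$, the two maxima agree unless the maximum over
the union of the two cubes is attained in their symmetric difference. Hence
\begin{equation}
\label{eq:slow}
    \Pp\bigl(\theta_j(z)\neq\theta_j(z')\bigr)\leq\frac1{\ell_j+1}.
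\end{equation}
Give each $(n,z)$ a coin with success probability
$\delta\zeta_{j(n)}n^{-2d-1}/(2\nu_n)$. This number is at most
$\zeta_{j(n)}n^{-1/2}\leq1$, and it does not involve $\pi$ or $\ell$. Let
$\iota_{n,z}$ be the indicator that $(n,z)$ is a slot, its coin succeeds and
$\theta_{j(n)}(z)=1$. Thus
\begin{equation}
\label{eq:iota}
    \E\iota_{n,z}=\tfrac\delta2\,m_{j(n)}\,n^{-2d-1}.
\end{equation}

\medskip\noindent\emph{Step 3: points.}
With symmetric random signs $\epsilon_{n,z}$, set
\[
    X(x):=\sum_{n,z}\iota_{n,z}\epsilon_{n,z}\,\psi\Bigl(\frac{x-z}n\Bigr).
\]
The nonzero summands are supported in disjoint boxes. So $X$ has a constant
value $X_z\in\{-1,0,1\}$ on each cell $z+\Lambda$, and $\E X_z=0$. Let
$D_{z,1},D_{z,2}$ be copies of $D$, let $U$ be uniform on $\Lambda$, and
define
\[
    \eta[\pi,\ell]:=U+\bigcup_{z\in\bZ^d}\ \bigcup_{1\leq i\leq1+X_z}(z+D_{z,i}).
\]
The heights are suppressed in this notation.

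\subsection{Spectrum and regularity}

\begin{proposition}[Regularity]
\label{prop:regular}
If $\sup_jm_j<\infty$, then $\eta=\eta[\pi,\ell]$ is regular. It has intensity
$q$ and structure factor
\begin{equation}
\label{eq:S}
    S(\xi)=\frac{\Gamma(\xi)}q
      +\frac{q\delta}2\sum_{n\geq1}\frac{m_{j(n)}}n\,|\hat\psi(n\xi)|^2 .
\end{equation}
\end{proposition}

\begin{proof}
The pattern $\eta-U$ is a $\bZ^d$-equivariant function of an i.i.d.\ field.
It has at most $2q$ points per cell, almost surely distinct. The uniform shift
makes $\eta$ stationary. A translation-invariant event for $\eta$ is a
shift-invariant event for the i.i.d.\ field, so $\eta$ is ergodic.

\medskip\noindent\emph{The spectrum.}
Let $\mathcal G$ be generated by all inputs except the $D_{z,i}$. For Schwartz
$f$,
\[
    \E[\eta(f)\mid\mathcal G]=q\int f\,d\lambda_d
      +q\sum_{n,z}\iota_{n,z}\epsilon_{n,z}\int f(x+z+U)\,\psi(x/n)\,dx .
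\]
The signs make the terms of the sum centered and orthogonal. Summing over $z$
and averaging over $U$ amounts to integrating $z+U$ over $\bR^d$. Plancherel's
theorem therefore gives
\[
    \Var\E[\eta(f)\mid\mathcal G]
    =q^2\sum_n\E\iota_{n,0}\int|\hat f(\xi)|^2\,n^{2d}|\hat\psi(n\xi)|^2\,d\xi .
\]
Similarly, since $\E(1+X_z)=1$,
\[
    \E\Var(\eta(f)\mid\mathcal G)
    =\int\E\bigl|\widetilde D(f(\cdot+y))\bigr|^2\,dy
    =\int|\hat f|^2\,\Gamma\,d\lambda_d .
\]
With \eqref{eq:iota}, this proves \eqref{eq:S}. Group the series in
\eqref{eq:S} by the value of $j(n)$ and use \eqref{eq:psi}. The series is then
seen to be bounded, and uniformly convergent away from the origin. Thus $S$ is
bounded, and continuous on $\bR^d\setminus\{0\}$. Since
$R^d|\hat h(R\,\cdot)|^2$ is an approximate identity,
\begin{equation}
\label{eq:Zvar}
    \E|Z_R(u)|^2\longrightarrow qS(u),\qquad u\neq0 .
\end{equation}
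It remains to verify \textup{(F)}.

\medskip\noindent\emph{Truncation.}
Repeat the construction with the same inputs, but discard the candidates with
$n>K$ before selecting slots. Mark the resulting objects by a superscript $K$,
and let $\Delta_{n,K}:=\Pp(\iota_{n,0}\neq\iota^K_{n,0})$. Almost surely only
finitely many candidate boxes meet a given box, so $\Delta_{n,K}\to0$ as
$K\to\infty$. Both indicators vanish unless $(n,0)$ is a candidate whose coin
succeeds and whose switch is on. Hence
$\Delta_{n,K}\leq\delta m_{j(n)}n^{-2d-1}$. The computation above gives
$\E|\eta(f)-\eta^K(f)|^2=\int|\hat f|^2E_K\,d\lambda_d$, where
\[
    E_K(\xi):=\E|X_0-X_0^K|\;\Gamma(\xi)
              +q^2\sum_n\Delta_{n,K}\,n^{2d}|\hat\psi(n\xi)|^2 .
\]
Here $\E|X_0-X_0^K|\leq\sum_n\Delta_{n,K}(2^pn)^d$. The function $E_K$ is
bounded and is continuous away from the origin. By dominated convergence,
$E_K\to0$ pointwise. Consequently, for $u\neq0$,
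\begin{equation}
\label{eq:truncation}
    \lim_{K\to\infty}\lim_{R\to\infty}\E|Z_R(u)-Z_R^K(u)|^2
    =\lim_{K\to\infty}E_K(u)=0 .
\end{equation}

\medskip\noindent\emph{The Gaussian limit.}
Fix $K$, and let
$\Xi_z:=\sum_{1\leq i\leq1+X^K_z}D_{z,i}-q\lambda_d|_\Lambda$. These signed
measures are centered and have total variation at most $3q$. They form a
stationary, finitely dependent field that is independent of $U$. We have
\[
    Z^K_R(u)=\chi_u(U)R^{-d/2}\sum_z\chi_u(z)
       \int h\Bigl(\frac{z+x+U}R\Bigr)\chi_u(x)\,d\Xi_z(x).
\]
Replacing the window by $h(z/R)$ changes $O(R^d)$ of the integrals by $O(1/R)$
each. Given $U$, these changes are centered and finitely dependent. Thus
$Z_R^K(u)=\chi_u(U)W_R(u)+O(1/R)$ in $L^2$, where
\[
    W_R(u):=R^{-d/2}\sum_zh(z/R)\,\chi_u(z)\,\Xi_z(\chi_u).
\]
The covariance $\E[W_R(u)\overline{W_R(u')}]$ equals
\[
    \sum_y\chi_u(y)\,\E\bigl[\Xi_y(\chi_u)\overline{\Xi_0(\chi_{u'})}\bigr]\,
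    R^{-d}\sum_zh\Bigl(\frac{z+y}R\Bigr)\overline{h\Bigl(\frac zR\Bigr)}
    \chi_{u-u'}(z),
\]
with $y$ ranging over a fixed finite set. The normalized inner sum tends to
$1$ if $u=u'$. If $u-u'\notin\bZ^d$, it tends to $0$ by summation by parts. In
the same way, $\E[W_R(u)W_R(u')]\to0$ if $u+u'\notin\bZ^d$.

Take a tuple $(u_i)$ with $u_i+u_k\notin\bZ^d$ for all $i,k$ and
$u_i-u_k\notin\bZ^d$ for $i\neq k$. Almost every tuple is of this kind. The
real part of any linear combination of the $W_R(u_i)$ is a sum of $O(R^d)$
finitely dependent terms of size $O(R^{-d/2})$. Its cumulant of order $k\geq3$
is therefore $O(R^{d-kd/2})$, which tends to zero. Hence $(W_R(u_i))_i$
converges in law to independent circular Gaussians. The phases $\chi_{u_i}(U)$
are independent of this vector and do not change the limit law, so
$(Z_R^K(u_i))_i$ has the same limit.

By \eqref{eq:Zvar} and \eqref{eq:truncation}, the limiting variances tend to
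$qS(u_i)$ as $K\to\infty$. Now \eqref{eq:truncation} and the approximation
theorem for weak convergence \cite[Theorem~3.2]{Bil99} give \textup{(F)}.
\end{proof}

\begin{lemma}[Low-frequency averages]
\label{lem:averages}
Assume $\sup_jm_j<\infty$. The process $\eta[\pi,\ell]$ has the following
properties.
\begin{enumerate}
\item For $k\geq1$ and $2^{-k}<r\leq2^{1-k}$,
\[
    A_r\leq Cr^{2p}+C\sum_{j\geq0}m_j\min\{2^{2p(j-k)},2^{k-j}\}.
\]
\item For every $j\geq0$, one has $A_{2^{-j}}\geq m_j/C$.
\item If $m_j=1$ for all $j$, then $A_r=s_*+O(r^{2p-2})$, where $s_*>0$ does
not depend on $\zeta$, $\pi$ or $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $H(t):=\frac{q\delta}{2\kappa_d}\int_{B_1}|\hat\psi(t\xi)|^2\,d\xi$.
Averaging \eqref{eq:S} over $B_r$ gives
\[
    0\leq A_r-\sum_{n\geq1}\frac{m_{j(n)}}n\,H(nr)\leq Cr^{2p}.
\]
The function $H$ is smooth on $\bR$. It is positive on $(0,\infty)$, since
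$\hat\psi$ is real analytic and not identically zero. By \eqref{eq:psi},
$H(t)\leq Ct^{2p}$. All derivatives of $\hat\psi$ lie in $L^2$, so all
derivatives of $|\hat\psi|^2$ lie in $L^1$. Differentiating under the integral
therefore gives
\begin{equation}
\label{eq:Hdecay}
    |H^{(k)}(t)|\leq Ct^{-d},\qquad t\geq1,\quad 0\leq k\leq2p .
\end{equation}
The sum of $1/n$ over $2^j\leq n<2^{j+1}$ lies in $[1/2,1]$. Part (1) now
follows from $H(t)\leq C\min\{t^{2p},t^{-1}\}$, and part (2) from
$\min_{[1,2]}H>0$.

For (3), let $F(t):=H(t)/t$ for $t>0$ and $F(t):=0$ for $t\leq0$. Since $H$
vanishes to order at least $2p$ at zero, $F\in C^{2p-2}(\bR)$. By
\eqref{eq:Hdecay}, $F$ and its first $2p-2$ derivatives are $O(t^{-2})$ at
infinity. Hence $\hat F(x)=O(|x|^{-(2p-2)})$, and Poisson summation gives
\[
    \sum_{n\geq1}\frac{H(nr)}n=r\sum_{n\in\bZ}F(nr)
    =\sum_{k\in\bZ}\hat F(k/r)=\int_0^\infty\frac{H(t)}t\,dt+O(r^{2p-2}).
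\]
Let $s_*$ be the last integral.
\end{proof}

\subsection{Slow switches}

For $J\geq0$ and a zero-one sequence $b=(b_j)$, write
\[
    \pi^{J,b}:=(\pi_0,\ldots,\pi_{J-1},b_J,b_{J+1},\ldots).
\]

\begin{lemma}[Freezing the switches]
\label{lem:freezing}
Fix $\zeta$ and $\pi$, and let the $b_j$ be independent Bernoulli variables
with means $\pi_j$. Let $\cC$ be a class of processes such that, for all $J$
and $\ell$, one has $\eta[\pi^{J,b},\ell]\in\cC$ for almost every $b$. Then for
every test there is a sequence $\ell$ with
\[
    \limsup_{R\to\infty}\E\phi_R(\eta[\pi,\ell])
    \geq\inf_{\eta\in\cC}\liminf_{R\to\infty}\E\phi_R(\eta).
\]
\end{lemma}

\begin{proof}
Denote the right-hand side by $\gamma_*$. Let $\eta^{[J]}$ be built from the
same inputs as $\eta[\pi,\ell]$, but with the field $\theta_j$ replaced by the
constant $\theta_j(0)$ for every $j\geq J$. Its law is the mixture over $b$ of
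the laws of $\eta[\pi^{J,b},\ell]$. In particular, it depends on $\ell$ only
through $\ell_0,\ldots,\ell_{J-1}$. Fatou's lemma along integer $R$ gives
\[
    \liminf_{R\to\infty}\E\phi_R(\eta^{[J]})\geq\gamma_* .
\]

We choose $\ell$ in blocks, starting from $J_1:=0$. Suppose that $J_k$ and the
$\ell_j$ with $j<J_k$ have been chosen. Pick an integer $R_k\geq k$ with
$\E\phi_{R_k}(\eta^{[J_k]})\geq\gamma_*-1/k$. The switch of a slot can affect
the pattern in $B_{R_k}$ only if its box meets $B':=B_{R_k+\sqrt d}$. Pick
$J_{k+1}>J_k$ so that
\[
    \sum_{n\geq2^{J_{k+1}}}\mu_n\bigl(2R_k+2\sqrt d+1+2^pn\bigr)^d\leq\frac1k .
\]
With probability at least $1-1/k$, no candidate with $n\geq2^{J_{k+1}}$ then
has a box meeting $B'$. Let $W$ be the finite set of sites $z$ such that
$\Lambda_{n,z}$ meets $B'$ for some $n<2^{J_{k+1}}$. By \eqref{eq:slow}, we
can choose the $\ell_j$ with $J_k\leq j<J_{k+1}$ so large that
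\[
    \Pp\bigl(\theta_j(z)=\theta_j(0)\text{ for all }z\in W,\
             J_k\leq j<J_{k+1}\bigr)\geq1-\frac1k .
\]

Whatever the later ranges are, $\eta[\pi,\ell]$ and $\eta^{[J_k]}$ agree on
$B_{R_k}$ with probability at least $1-2/k$. The completed sequence $\ell$
thus satisfies $\E\phi_{R_k}(\eta[\pi,\ell])\geq\gamma_*-3/k$ for every $k$.
\end{proof}

The next statement includes an exponent $a$ for use in
Subsection~\ref{subsec:order}.

\begin{proposition}[Non-Dini envelopes]
\label{prop:nondini}
Let $a\geq0$. Let $\omega$ be an envelope that is not Dini and satisfies
$\omega(r)\geq c_\omega r^N$ for some $c_\omega>0$ and $N\geq1$. Then no test
separates the regular processes with $A_r\leq r^a\omega(r)$ on $(0,1]$ from
the regular processes with $\limsup_{r\downarrow0}r^{-a}A_r>0$.
\end{proposition}

\begin{proof}
Take $p\geq\max\{2,N+a\}$ and
\[
    \zeta_j:=2^{-ja},\qquad \pi_j:=\varepsilon\,\omega(4^{-j}),
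    \qquad 0<\varepsilon\leq1/\omega(1).
\]
Let $2^{-k}<r\leq2^{1-k}$ with $k\geq1$. Since $2p-a\geq2N$,
Lemma~\ref{lem:averages}(1) gives
\[
    r^{-a}A_r\leq Cr^N+C\sum_{j\geq0}\pi_j\min\{2^{2N(j-k)},2^{k-j}\}.
\]
For $2j\geq k$ we have $\pi_j\leq\varepsilon\omega(r)$. The terms with $2j<k$
sum to at most $2\cdot2^{-Nk}\leq2r^N$. Therefore
\[
    A_r\leq C_1r^a\bigl(\varepsilon\omega(r)+r^N\bigr),\qquad 0<r\leq1,
\]
with $C_1$ independent of $\varepsilon$ and $\ell$. Fix
$\varepsilon\leq1/(2C_1)$ and $t\in(0,1]$ with $C_1t^N\leq c_\omega/2$.
Dilation preserves regularity and replaces $A_r$ by $A_{tr}$. Hence
$t\,\eta[\pi,\ell]$ belongs to the first class for every $\ell$.

As $\omega$ is monotone and not Dini, $\sum_j\pi_j=\infty$. By the second
Borel--Cantelli lemma, almost surely $b_j=1$ for infinitely many $j$. For such
$b$, Proposition~\ref{prop:regular} and Lemma~\ref{lem:averages}(2) place
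$t\,\eta[\pi^{J,b},\ell]$ in the second class.

Given a test $\phi$, apply Lemma~\ref{lem:freezing} to the test
$\eta\mapsto\phi_{tR}(t\eta)$, taking for $\cC$ the processes whose
$t$-dilate lies in the second class. We obtain a member of the first class
whose upper limiting rejection probability is at least the infimum of the
lower limiting powers. So $\phi$ does not separate the classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dini}]
Theorem~\ref{thm:main} shows that (1) implies (2). A rule as in (2) has
rejection probability at most $\gamma$ under the null and power tending to
one, so (2) implies (3). Proposition~\ref{prop:nondini} with $a=0$ shows that
(3) implies (1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptation}]
Choose $p$ with $2p-2\geq N$, and take $\zeta_j:=2^{j/2}$ and
$\pi_j:=2^{-j/2}$. Then $m_j=1$ for all $j$. For every $\ell$, the process
$\eta[\pi,\ell]$ is regular and has $A_r=s_*+O(r^N)$, by
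Proposition~\ref{prop:regular} and Lemma~\ref{lem:averages}(3).

Now $\sum_j\pi_j<\infty$, so almost surely only finitely many $b_j$ equal one.
For such $b$, the process $\eta[\pi^{J,b},\ell]$ has only finitely many
nonzero $m_j$. By Proposition~\ref{prop:regular} and
Lemma~\ref{lem:averages}(1), it lies in the class $\cC$ of regular processes
with $A_r=O(r^N)$. Lemma~\ref{lem:freezing}, applied to $1-\phi_R$, gives a
sequence $\ell$ with
\[
    \liminf_{R\to\infty}\E\phi_R(\eta[\pi,\ell])
    \leq\sup_{\eta\in\cC}\limsup_{R\to\infty}\E\phi_R(\eta).\qedhere
\]
\end{proof}

\section{Variants}
\label{sec:variants}

\subsection{Testing the order of hyperuniformity}
\label{subsec:order}

The same criterion governs the finer property $A_r=o(r^a)$.

\begin{corollary}[Dini criterion at order $a$]
Let $a>0$, and let $\omega$ be as in Theorem~\ref{thm:dini}. Some test
separates the ergodic processes with $A_r\leq r^a\omega(r)$ on $(0,1]$ from
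the ergodic processes with $\limsup_{r\downarrow0}r^{-a}A_r>0$ if and only if
$\omega$ is Dini.
\end{corollary}

\begin{proof}
Necessity follows from Proposition~\ref{prop:nondini}. Suppose that $\omega$
is Dini, and form $\omega_k$ and $\Omega_j$ from the envelope $r^a\omega(r)$.
Then
\[
    \sum_{j\geq0}2^{ja}\Omega_j
    \leq\sum_{i\geq0}c_i2^{ia}\sum_{k\in\bZ}2^{ka}\omega_k<\infty .
\]
A small multiple of $(2^{ja})$ is therefore admissible. Under the alternative,
$2^{ja}A_{2^{-j}}\not\to0$, so Theorem~\ref{thm:weights} applies.
\end{proof}

\subsection{Estimating the intercept}

In the model \eqref{eq:model}, the same statistics estimate $s$ in a single
limit. We select the scale by a form of Lepski's method \cite{Lep90}.

\begin{proposition}[Strongly consistent estimation]
There is an estimator $\widehat s_R$, computed from $\eta\cap B_R$, $\alpha$
and $L$, such that $\widehat s_R\to s$ almost surely for every ergodic $\eta$
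satisfying \eqref{eq:model} with $r_0=1$.
\end{proposition}

\begin{proof}
Evaluate \eqref{eq:model} at $r=1$ and $r=1/2$, and use
$0\leq A_{1/2}\leq2^dA_1$. This gives
\[
    |c|\leq\frac{2^dA_1+2L}{1-2^{-\alpha}},\qquad s\leq A_1+|c|+L .
\]
By Lemma~\ref{lem:lower}, each of $\rho$, $\rho^2$ and $\rho A_1$ is at most a
dimensional constant times $1+Q$. Using \eqref{eq:model} for $r\leq1$ and
Lemma~\ref{lem:growth} for $r>1$, we obtain
$\rho|A_r-s|\leq C'(1+Q)r^\alpha$ for all $r>0$, with $C'=C'(d,\alpha,L)$.
Write $|\hat g(\xi)|^2=G(\|\xi\|)$. By Fubini's theorem,
\[
    v_j=-\rho\kappa_d\int_0^\infty G'(t)\,t^dA_{2^{-j}t}\,dt,\qquad
    \|g\|_2^2=-\kappa_d\int_0^\infty G'(t)\,t^d\,dt .
\]
Hence there is a known constant $C_*=C_*(d,\varphi,\alpha,L)>0$ with
\[
    \bigl|v_j/\|g\|_2^2-\rho s\bigr|\leq C_*(1+Q)2^{-j\alpha}.
\]

Let $I_{j,R}$ be the closed interval with centre $\widehat v_{j,R}/\|g\|_2^2$
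and half-length $2C_*(1+Q_R)2^{-j\alpha}$. For $R\geq1$, let $J_R$ be the
largest integer $J\leq\log_2R$ for which $I_{0,R}\cap\cdots\cap I_{J,R}$ is
nonempty, and let $y_R$ be the midpoint of that intersection.

Fix $J$. By Proposition~\ref{prop:ergodic}, almost surely the intervals
$I_{0,R},\ldots,I_{J,R}$ all contain $\rho s$ for large $R$. Then $J_R\geq J$
and $y_R\in I_{J,R}$, so $\limsup_R|y_R-\rho s|\leq4C_*(1+Q)2^{-J\alpha}$.
Since $J$ is arbitrary, $y_R\to\rho s$. Put
$\widehat s_R:=y_R\lambda_d(B_R)/\eta(B_R)$, with the value zero when the
window is empty.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

An envelope for the Bartlett averages bounds the mean of a nonnegative
multiscale statistic. The maximal ergodic inequality then calibrates a test at
all window sizes, and the pointwise ergodic theorem makes it strongly
consistent. For envelopes bounded below by a power, every ergodic
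non-hyperuniform process can be detected exactly under the Dini condition.
The remainder constant in the power-law model must be supplied in advance. We
do not know whether these two obstructions persist among processes with
completely positive entropy.

\begin{thebibliography}{HGBL23}

\bibitem[Bil99]{Bil99}
P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley,
1999.

\bibitem[Bjo26a]{Bjo26a}
M.~Bj\"orklund, \emph{Randomized spectral inference for hyperuniformity},
arXiv:2609.27961.

\bibitem[Bjo26b]{Bjo26b}
M.~Bj\"orklund, \emph{Completely positive entropy and Fourier central limit
theorems for stationary random measures}, arXiv:2608.22342.

\bibitem[Bjo26c]{Bjo26c}
M.~Bj\"orklund, \emph{Generic point processes are intermittently hyperuniform
and maximally rigid}, arXiv:2611.01975.

\bibitem[BH24]{BH24}
M.~Bj\"orklund and T.~Hartnick, \emph{Hyperuniformity and non-hyperuniformity
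of quasicrystals}, Math. Ann. \textbf{389} (2024), 365--426.

\bibitem[FL26]{FL26}
D.~Flimmel and L.~Lotz, \emph{Decorated lattices: hyperuniformity and limit
theorems}, arXiv:2611.20213.

\bibitem[GJT08]{GJT08}
A.~Gabrielli, M.~Joyce and S.~Torquato, \emph{Tilings of space and
superhomogeneous point processes}, Phys. Rev. E \textbf{77} (2008), 031125.

\bibitem[HGBL23]{HGBL23}
D.~Hawat, G.~Gautier, R.~Bardenet and R.~Lachi\`eze-Rey, \emph{On estimating
the structure factor of a point process, with applications to
hyperuniformity}, Stat. Comput. \textbf{33} (2023); arXiv:2203.08749.

\bibitem[HL24]{HL24}
M.~Huesmann and T.~Lebl\'e, \emph{The link between hyperuniformity, Coulomb
energy, and Wasserstein distance to Lebesgue for two-dimensional point
processes}, arXiv:2404.18588.

\bibitem[KKT20]{KKT20}
M.~A.~Klatt, J.~Kim and S.~Torquato, \emph{Cloaking the underlying long-range
order of randomly perturbed lattices}, Phys. Rev. E \textbf{101} (2020),
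032118.

\bibitem[KLH26]{KLH26}
M.~A.~Klatt, G.~Last and N.~Henze, \emph{A genuine test for hyperuniformity},
arXiv:2210.12790, version of March 2026.

\bibitem[Lep90]{Lep90}
O.~V.~Lepski, \emph{On a problem of adaptive estimation in Gaussian white
noise}, Theory Probab. Appl. \textbf{35} (1990), 454--466.

\bibitem[LK26]{LK26}
L.~Lotz and M.~A.~Klatt, \emph{Persistence of asymptotic variance under
transport: from hyperfluctuation to stealthy hyperuniformity},
arXiv:2605.22803.

\bibitem[MBL26]{MBL26}
G.~Mastrilli, B.~B{\l}aszczyszyn and F.~Lavancier, \emph{Estimating the
hyperuniformity exponent of point processes}, arXiv:2407.16797.

\bibitem[Mul08]{Mul08}
U.~K.~M\"uller, \emph{The impossibility of consistent discrimination between
I(0) and I(1) processes}, Econometric Theory \textbf{24} (2008), 616--630.

\bibitem[OW90]{OW90}
D.~S.~Ornstein and B.~Weiss, \emph{How sampling reveals a process}, Ann.
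Probab. \textbf{18} (1990), 905--930.

\bibitem[Rya12]{Rya12}
D.~Ryabko, \emph{Testing composite hypotheses about discrete ergodic
processes}, TEST \textbf{21} (2012), 317--329; see also arXiv:0905.4937.

\bibitem[SZ84]{SZ84}
P.~D.~Seymour and T.~Zaslavsky, \emph{Averaging sets: a generalization of mean
values and spherical designs}, Adv. Math. \textbf{52} (1984), 213--240.

\bibitem[TS03]{TS03}
S.~Torquato and F.~H.~Stillinger, \emph{Local density fluctuations,
hyperuniformity, and order metrics}, Phys. Rev. E \textbf{68} (2003), 041113.

\bibitem[Wie39]{Wie39}
N.~Wiener, \emph{The ergodic theorem}, Duke Math. J. \textbf{5} (1939), 1--18.

\end{thebibliography}

\end{document}
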